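# One Free Lunch Is All You Get: On the Price of Query Weight Elimination in Transformers with All Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karbevski and Mijoski proved that one Query matrix of a normalization-free transformer can be replaced by the identity at no cost. We determine the cost of each further one when all skip connections are kept and the model dimension $d$ is fixed. For almost every GELU transformer with $h\ge2$ heads, it is exactly $d-d/h$ additional MLP neurons. If linear units are allowed and the head dimension is even, it drops to $d\max\{1/2,\,1-1/\sqrt h\}$, up to rounding, and that many ordinary neurons suffice for approximation. A Query matrix pays for $d/2$ units, so elimination breaks even up to two heads in the first case and up to four in the second. At least half of the exact price must be paid even for approximation over a large finite vocabulary, with arbitrary weights and embeddings.

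## 1 Introduction

The Query matrices hold a quarter of a transformer's attention parameters, and recent work asks whether they are needed [Gra24, KM25]. In the absence of normalization, Karbevski and Mijoski [KM25] remove one of them by a change of basis, a result they call the "Free Lunch". They remove all of them if the MLP skips are dropped or the layers share their weights. Their best trained model keeps every skip, sets $W_Q=I_d$ throughout, and spends the savings on widening the MLP from $4d$ to $4.5d$.

We ask: *how much wider must the MLP be for the Query-free model to lose nothing?* An eliminated Query pins the basis of the residual stream, up to a change of basis inside each head. The MLPs between two such layers must carry one basis to the other, while their skips keep copying the old one. We show that every equivalent model works in this way, and we count the units it needs.

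### 1.1 Contributions

**Theoretical results.** Write $b=d_k=d/h$ and
$$\rho=\left\lceil d\cdot\max\left\{\tfrac12,\;1-\tfrac1{\sqrt h}\right\}\right\rceil,\qquad 
\rho^+=\begin{cases}\rho,&h\le3,\\ 2\lceil\rho/2\rceil,&h\ge4.\end{cases}$$

- **The exact price (Theorem 4.2).** Between two eliminated Queries, $d-b$ extra neurons are necessary and sufficient. They may be distributed over the intervening layers in any way.
- **The price in linear units (Theorem 4.3).** Here $\rho$ units are necessary, and $\rho^+$ suffice for even $b$. The proof determines, to within one, the least rank of a generic real matrix whose diagonal blocks of even size may be changed freely (Theorem 8.3).
- **Approximation is cheaper (Theorem 4.4).** For even $b$, $\rho^+$ ordinary neurons give any accuracy. Under a boundedness condition, $\rho$ are necessary.
- **No second Free Lunch (Theorem 4.5).** With unrestricted weights and embedding tables, approximation still costs at least $(d-b)/2$ units for each Query after the first.

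**Scope and limitations.** Like the elimination theorems of [KM25], our results concern models without normalization or biases. We keep the depth and the heads fixed and leave the embeddings untied. For unrestricted approximation, our bounds differ by a factor of at most two.

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, which Table 1 summarizes. Section 5 applies them to the $4.5d$ model, and Sections 6 and 7 discuss what remains. The longer proofs are in the Appendix.

| Theorem | Agreement | Extra units | Lower bound | Upper bound |
|---|---|---|---|---|
| 4.2 | exact | neurons | $d-b$ | $d-b$ |
| 4.3 | exact | neurons or linear | $\rho$ | $\rho^+$ |
| 4.4 | tame limit | neurons | $\rho$ | $\rho^+$ |
| 4.4, 4.5 | any limit, finite vocabulary | neurons or linear | $(d-b)/2$ | $\rho^+$ |

*Table 1: Units per eliminated Query after the first. The bound $\rho^+$ assumes even $b$.*

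## 2 Related Work

**Architectural simplification.** Graef [Gra24] eliminates weights in skipless transformers. In [KM25], the MLP skip is identified as the obstacle to the multi-layer argument, but other reparametrizations are not excluded. Later work studies nonlinear Queries [Kar26] and shared projections [KGL26] empirically. SliceGPT [ACN+24] changes basis between layers by placing a full matrix on the skip. Our linear units amount to a low-rank term on the skip, as in LAuReL [MKK24].

**Absorbing a skip connection.** Mijoski and Karbevski [MK26, Proposition 8] show that a single generic MLP needs exactly $d$ extra neurons to absorb its skip, using a count of Grillo and Montúfar [GM26]. Their construction would eliminate Queries at $d$ neurons each. We borrow their splitting of neurons, and Lemma 8.2 refines their count. In our problem the linear map to be absorbed can be chosen, and only the output of the whole network is prescribed.

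**Identifiability.** The symmetries of one attention layer are described in [T+24]. Konda [Kon26] proves identifiability of LLaMA-style decoders, including against wider networks, by separating heads in an expansion at large input norm. That argument uses normalization, does not cover GELU, and yields a single basis for all layers. Theorem 4.1 is in the same spirit, but expands in the inverse context length and allows the basis to vary with depth.

**Matrix completion.** Bernstein, Blekherman and Sinn [BBS20] show that a generic $n\times n$ matrix with unknown diagonal can be completed to corank $\lfloor\sqrt n\rfloor$ over $\mathbb C$, and that this can fail over $\mathbb R$. Dressler and Krone [DK20] obtain real corank of order $\log n$ for an unknown band of fixed width. Theorem 8.3 improves this to order $\sqrt n$ for bands of width at least three, which contain $2\times2$ diagonal blocks after a column shift. Our passage from $\mathbb C$ to $\mathbb R$ uses the doubling method of Fehér and Matszangosz [FM20].

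## 3 Preliminaries

### 3.1 Notation

Vectors are columns, $d=hb$, and $h\ge2$. The activation $\sigma$ is GELU or SiLU. In both cases
$$\sigma(t)=t/2+\eta(t),\qquad\text{so}\qquad \sigma(t)-\sigma(-t)=t, \tag{1}$$
where $\eta$ is even, real-analytic, not a polynomial, and zero at $0$.

A *model* applies $E\in\mathrm{Mat}(d,d)$ to each token, then $L$ blocks, then $H\in\mathrm{Mat}(d,d)$. Block $l$ has attention weights $Q_l,K_l,V_l,O_l\in\mathrm{Mat}(d,d)$. Head $j$ uses the $j$-th row blocks $Q_{lj},K_{lj},V_{lj}\in\mathrm{Mat}(b,d)$ and the $j$-th column block $O_{lj}$. The block first computes
$$x_i\mapsto x_i+\sum_{j=1}^hO_{lj}\frac{\sum_{i'}e^{\langle Q_{lj}x_i,K_{lj}x_{i'}\rangle}V_{lj}x_{i'}}{\sum_{i'}e^{\langle Q_{lj}x_i,K_{lj}x_{i'}\rangle}}.$$
Here $i'$ ranges over all positions (encoder) or over $i'\le i$ (decoder), and the scale $1/\sqrt b$ is absorbed in $K_l$. The block then applies to each token
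$$g_l(x)=x+\sum_\nu a_{l\nu}\,\sigma(w_{l\nu}^\top x)+\sum_\mu c_{l\mu}\,u_{l\mu}^\top x. \tag{2}$$
The terms of the first sum are *neurons* and those of the second are *linear units*. Either kind of *unit* has $2d$ parameters.

A *baseline* has $m\ge d$ neurons per block and no linear units. "Almost every" refers to Lebesgue measure on its weights. We compare it with models having the same $d$, $h$, $L$ and mask, whose weights carry tildes. Such a model is:

- *equivalent* to the baseline if their outputs agree on all finite sequences in $\mathbb R^d$;
- *$S$-reduced*, for $S\subset\{1,\dots,L\}$, if $\widetilde Q_l=I_d$ for all $l\in S$;
- of *excess* $e=(e_1,\dots,e_L)$ if block $l$ has $m+e_l$ units.

We say that $e$ *covers the price* $r$ if all $e_l\ge0$ and
$$e_p+\dots+e_{q-1}\ge r\qquad\text{for all }p<q\text{ in }S.$$
Finally, $\mathcal D$ is the group of invertible block-diagonal matrices with $h$ blocks of size $b$. It has dimension $db$.

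### 3.2 The Layerwise Reparametrization Lemma

The following version of the intertwining relation of [KM25] keeps the MLP skip.

**Lemma 3.1.** *Given a baseline, let $\Theta_1,\dots,\Theta_{L+1}\in GL(d)$ and $D_l,D_l'\in\mathcal D$. The formulas*
$$\begin{gathered}\widetilde E=\Theta_1E,\qquad \widetilde H=H\Theta_{L+1}^{-1},\qquad \widetilde g_l=\Theta_{l+1}\circ g_l\circ\Theta_l^{-1},\\
\widetilde Q_l=D_lQ_l\Theta_l^{-1},\quad \widetilde K_l=D_l^{-\top}K_l\Theta_l^{-1},\quad \widetilde V_l=D_l'V_l\Theta_l^{-1},\quad \widetilde O_l=\Theta_lO_l(D_l')^{-1}\end{gathered}\tag{3}$$
*define an equivalent model whose block $l$ has $m$ neurons and $\operatorname{rank}(\Theta_{l+1}-\Theta_l)$ linear units. It has $\widetilde Q_l=I_d$ exactly when $\Theta_l=D_lQ_l$.*

*Proof.* If the input of block $l$ is $\Theta_l$ times the original one, the scores are unchanged and the attention output is multiplied by $\Theta_l$. The block output is then $\Theta_{l+1}$ times the original one, so equivalence follows by induction. The count of units follows from
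$$\widetilde g_l(\Theta_lx)=\Theta_lx+\sum_\nu\Theta_{l+1}a_{l\nu}\,\sigma(w_{l\nu}^\top x)+(\Theta_{l+1}-\Theta_l)x.\qquad\square \tag{4}$$

## 4 Theoretical Analysis of the Price

### 4.1 Every Equivalent Model Is a Layerwise Change of Basis

A lower bound must account for models that do not imitate the baseline block by block. The first theorem shows that generically there are none.

**Theorem 4.1 (Rigidity).** *For almost every baseline, every equivalent model, with any number of units, satisfies (3) for some $\Theta_l,D_l,D_l'$ after its heads are renumbered within each layer.*

The equation for $\widetilde g_l$ is an equality of functions. The proof is in Appendix 8.1.

### 4.2 The Exact Price

**Theorem 4.2 (Exact Price).** *For almost every baseline and all $S$ and $e$, there is an equivalent $S$-reduced model of excess $e$ without linear units if and only if $e$ covers the price $d-b$.*

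The proof is in Appendix 8.2.

### 4.3 The Price in Linear Units

By (1), a rank-one linear term costs one extra neuron if it reads the direction of an existing neuron, and two otherwise. A linear unit can read any direction, which lowers the price.

**Theorem 4.3 (Price in Linear Units).** *For almost every baseline and all $S$:*

1. *The excess of every equivalent $S$-reduced model covers the price $\rho$.*
2. *If $b$ is even and $e$ covers the price $\rho^+$, there is an equivalent $S$-reduced model of excess $e$.*

*For $h\ge4$ and each $S$, the price $\rho$ suffices on a nonempty open set of baselines.*

The proof is in Appendix 8.3.

### 4.4 Approximate Elimination

A sequence of models of fixed excess without linear units is *tame* if the following stay bounded: $\widetilde E$, $\widetilde H$, the attention weights, and, for each neuron, $\|\widetilde w\|$ and $\|\widetilde a\|\,\|\widetilde w\|$.

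**Theorem 4.4 (Approximate Price).** *Consider $S$-reduced models of excess $e$ without linear units.*

1. *Let $b$ be even and let $e$ cover the price $\rho^+$. Then every baseline is a limit of such models, uniformly over sequences of all lengths with tokens in a given bounded set. For almost every baseline, the approximating sequence can be chosen tame.*
2. *For almost every baseline, if a tame sequence converges to it pointwise, then $e$ covers the price $\rho$.*

*Proof.* (1) For a generic baseline, take the model of Theorem 4.3. Replace each linear unit $c\,u^\top x$ by the neuron $(2/\tau)\,c\,\sigma(\tau u^\top x)$ and let $\tau\to0$. This family is tame, and by (1) each replacement makes an error $O(\tau)$ on bounded sets.

In the maximum norm over tokens, each sublayer is bounded and Lipschitz on bounded sets of inputs and weights. The constants do not depend on the length, since attention takes convex combinations. This gives uniform convergence. It also extends the approximation to every baseline by density.

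(2) Pass to a subsequence on which the bounded weights and the matrices $\widetilde a\widetilde w^\top$ converge. A neuron whose $\widetilde w$ has a nonzero limit converges to a neuron. If $\widetilde w\to0$, it converges to a linear unit, because $\widetilde a\,\eta(\widetilde w^\top x)=O(\|\widetilde a\|\|\widetilde w\|^2)$. The limit is an equivalent $S$-reduced model of excess $e$, so Theorem 4.3 applies. $\square$

### 4.5 No Second Free Lunch

We now allow unbounded weights and arbitrary re-embedding. A *language model* has $E=I_d$, token embeddings $t_1,\dots,t_{N_{\rm voc}}\in\mathbb R^d$ and positional embeddings $z_1,\dots,z_{N_{\rm ctx}}\in\mathbb R^d$. It reads a word $v_1\cdots v_n$, with $n\le N_{\rm ctx}$, as the sequence $x_i=t_{v_i}+z_i$. For a lower bound we may keep $H$ square, by comparing only $d$ of the logits.

**Theorem 4.5 (No Second Free Lunch).** *Let $N_{\rm voc}$ and $N_{\rm ctx}$ be sufficiently large in terms of the baseline architecture. For almost every baseline language model there is $\varepsilon_0>0$ with the following property. If $|S|\ge2$ and*
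$$\sum_{l=1}^Le_l<(|S|-1)\,\frac{d-b}{2},$$
*then every $S$-reduced language model of excess $e$, whatever its weights and embeddings, differs from the baseline by at least $\varepsilon_0$ on some word.*

The proof is in Appendix 8.4. Taking $e=0$ shows that the Free Lunch theorem of [KM25] cannot be extended to two layers, even to arbitrarily accurate approximation.

**Remark 1 (Keys and Values).** The proofs use an eliminated Query only through the condition $\Theta_l\in\mathcal DQ_l$. By (3), an eliminated Key or Value imposes $\Theta_l\in\mathcal DK_l$ or $\Theta_l\in\mathcal DV_l$. The prices are therefore unchanged if each layer in $S$ drops any one of the three matrices.

## 5 The Parameter-Matched Model

Removing a Query frees $d^2$ parameters, enough for $d/2$ units. For $m=4d$, this gives the $4.5d$ width used in [KM25].

**Corollary 5.1.** *Let $L\ge2$ and let $b$ be even. Eliminate every Query and give each block $m+d/2$ units. For almost every baseline:*

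1. *An equivalent model without linear units exists if and only if $h=2$.*
2. *An equivalent model with linear units allowed, or a tame approximating sequence, exists if and only if $h\le4$.*

*Proof.* We have $d-b\le d/2$ exactly when $h=2$. Also $\rho^+=d/2$ for $h\le4$, while $\rho>d/2$ for $h\ge5$. Apply Theorems 4.2–4.4. $\square$

| $d$ | $h$ | Budget $d/2$ | Exact price | Linear or tame price | Bound of Theorem 4.5 |
|---|---|---|---|---|---|
| 768 | 2 | 384 | 384 | 384 | 192 |
| 768 | 4 | 384 | 576 | 384 | 288 |
| 768 | 12 | 384 | 704 | 547–548 | 352 |
| 1024 | 16 | 512 | 960 | 768 | 480 |

*Table 2: Units per eliminated Query after the first. The third row has the dimensions used in [KM25].*

## 6 Discussion

**Representation and training.** Our lower bounds are compatible with the experiments of [KM25], since a model can match a baseline's loss without computing its function. They show that, in the normalization-free setting, exact reparametrization cannot account for such a result at twelve heads.

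**Limitations.** Theorems 4.1–4.4 concern continuous inputs of all lengths. Theorem 4.5 gives no explicit value for $\varepsilon_0$, the vocabulary size or the context length. When $\rho^+=\rho+1$, we do not decide whether the last unit is needed on a set of positive measure.

**Extensions and future directions.** The main remaining question is whether tameness can be dropped from Theorem 4.4(2). Rotary embeddings and grouped-query attention shrink the group $\mathcal D$, and so lead to different completion problems.

## 7 Conclusion

With all skip connections in place, exactly one Query matrix can be removed for free. Each further one costs $d-d/h$ neurons, or about $d\max\{1/2,\,1-1/\sqrt h\}$ linear units. The saved parameters cover these costs up to two and four heads respectively.

## 8 Appendix

### 8.1 Separating the Heads

Call a function of $(x,y)\in\mathbb R^d\times\mathbb R^d$ *separable* if it is a finite sum of products $f_1(x)f_2(y)$ of real-analytic functions. Separable functions form a ring closed under differentiation.

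We use Ax's theorem [Ax71]: if $f_1,\dots,f_n\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t)(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb C(t)$.

**Lemma 8.1.** *Let $\kappa_1,\dots,\kappa_r$ be distinct separable functions with $\kappa_i(0,y)=\kappa_i(x,0)=0$. If $\sum_ic_ie^{\kappa_i}=0$ with separable $c_i$, then all $c_i=0$.*

*Proof.* Take a nontrivial relation with the fewest terms. It has at least two. For a partial derivative $\partial$, multiply the differentiated relation by $c_1$ and subtract $\partial c_1+c_1\partial\kappa_1$ times the original. The first term cancels, so by minimality all coefficients vanish. With $\kappa=\kappa_2-\kappa_1$, this says that $\partial(c_2e^\kappa/c_1)=0$ wherever $c_1\neq0$. By analyticity, $c_2e^\kappa=\lambda c_1$ for a constant $\lambda$.

Choose $v$ such that $c_2(v,\cdot)\kappa(v,\cdot)\not\equiv0$. Restrict the finitely many $x$-factors of $c_1,c_2,\kappa$ to $x=tv$, and let $\mathbb K$ be the field their Taylor series generate over $\mathbb C(t)$. Whenever $c_2(v,y)\ne0$, both $\kappa(tv,y)\in t\,\mathbb C[[t]]$ and its exponential lie in $\mathbb K$.

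The function $\kappa(v,\cdot)$ is nonconstant, so these $y$ give uncountably many distinct series. Infinitely many of them are linearly independent over $\mathbb Q$. By Ax's theorem, the finitely generated field $\mathbb K$ has infinite transcendence degree, a contradiction. $\square$

**Proof of Theorem 4.1.** Put $\varphi_l=g_{l-1}\circ\dots\circ g_1\circ E$, and let $J_l(x)$ be the Jacobian of $H\circ g_L\circ\dots\circ g_l$ at $\varphi_l(x)$. Define
$$\kappa_{lj}(x,y)=\langle Q_{lj}\varphi_l(x),K_{lj}\varphi_l(y)\rangle,\qquad c_{lj}(x,y)=J_l(x)O_{lj}V_{lj}\varphi_l(y).$$

**Step 1: Genericity.** We require the following of the baseline.

- (G1) $E$, $H$, all attention matrices, and the Jacobians of the $g_l$ at $0$ are invertible.
- (G2) The $\kappa_{lj}$ are pairwise distinct.
- (G3) For $l\ge2$, no $Q_{lj}\varphi_l$ is linear.
- (G4) For $l'\ge l+2$, no $Q_{l'j}\,g_{l'-1}\circ\dots\circ g_l$ has a linear odd part.

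Condition (G1) is generic. Taylor coefficients at $0$ are polynomials in the weights, so each instance of the other conditions holds almost everywhere once it holds somewhere.

For (G2), take zero MLP weights and distinct matrices $Q_{lj}^\top K_{lj}$. For (G3), use a single nonzero neuron. For (G4), let $g_l$ add $\lambda\sigma(u_1)$ to the coordinate $u_2$, let $g_{l+1}$ add $\sigma(u_2)$ to $u_1$, and let the other maps be the identity. A head reading the first coordinate sees $u_1+\sigma(u_2+\lambda\sigma(u_1))$. Its $\lambda$-derivative at $0$ has odd part $u_1/4+\eta'(u_2)\eta(u_1)$, which is not linear.

**Step 2: A long, almost empty context.** Feed an arbitrary model $N$ zero tokens followed by $y$ and $x$, and put $\varepsilon=1/N$. At each layer the zero tokens share a state $u_0$. At a token with state $u$, a head with score function $s$ and Value matrix $V$ returns
$$\frac{e^{s(u,u_0)}Vu_0+\varepsilon\sum_{u'}e^{s(u,u')}Vu'}{e^{s(u,u_0)}+\varepsilon\sum_{u'}e^{s(u,u')}},$$
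where $u'$ ranges over the visible states among the last two tokens. For fixed $x,y$, this makes the last output an analytic function $F(\varepsilon)$ near $0$. Equivalent models agree at every $\varepsilon=1/N$, so they share $F(0)$ and $F'(0)$.

At $\varepsilon=0$ we have $u_0=0$, and every head returns $0$. The last two states are then $\varphi_l(y)$ and $\varphi_l(x)$, and $F(0)=H\varphi_{L+1}(x)$. The $\varepsilon$-derivative of a head is $V\dot u_0+\sum_{u'}e^{s(u,u')}Vu'$.

Since $s(0,\cdot)=0$, induction on the layer shows that $\dot u_0$ has separable entries. The attention of the last token to itself depends only on $x$. Hence
$$F'(0)=c_0(x,y)+\sum_{l,j}c_{lj}(x,y)\,e^{\kappa_{lj}(x,y)}, \tag{5}$$
where $c_0$ has separable entries.

**Step 3: Matching heads.** By (G1), the baseline's $\kappa_{lj}$ and $c_{lj}$ are nonzero. Apply Lemma 8.1 to the difference of the two expressions (5). By (G2), each of the $Lh$ distinct baseline exponents occurs in the second model. That model has only $Lh$ heads, so the heads are matched bijectively, with $\widetilde\kappa=\kappa$ and $\widetilde c=c$.

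By (G1), the functions $\kappa_{lj}(\cdot,y)$ span the $b$-dimensional space spanned by the coordinates of $Q_{lj}\varphi_l$. The query maps of matched heads therefore differ by an invertible $b\times b$ matrix.

**Step 4: Matching layers.** Suppose that the heads of layer $l$ in the two models are matched with each other. After renumbering, $\widetilde Q_l\widetilde\varphi_l=D_lQ_l\varphi_l$ with $D_l\in\mathcal D$. The right side is a local diffeomorphism at $0$. Thus $\widetilde Q_l$ is invertible and
$$\widetilde\varphi_l=\Theta_l\varphi_l,\qquad\Theta_l=\widetilde Q_l^{-1}D_lQ_l. \tag{6}$$

The supposition holds for $l=1$ by (G3), since $\widetilde\varphi_1$ is linear. Assume it holds up to $l$. A head in layer $l+1$ of the second model is then matched with a baseline head in some layer $l'\ge l+1$. In the variable $u=\varphi_l(x)$, its query map is $\widetilde Q_{l+1,j}\,\widetilde g_l(\Theta_lu)$, whose odd part is linear by (1). Condition (G4) forces $l'=l+1$.

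**Step 5: The remaining weights.** Equality of $F(0)$ shows that $\widetilde H$ is invertible and that $\widetilde\varphi_{L+1}=\Theta_{L+1}\varphi_{L+1}$ with $\Theta_{L+1}=\widetilde H^{-1}H$. By (6), $\widetilde g_l\circ\Theta_l=\Theta_{l+1}\circ g_l$ near $0$, hence everywhere.

The identity $\widetilde\kappa=\kappa$ now gives the formula for $\widetilde K_l$. Since $\widetilde J_l=J_l\Theta_l^{-1}$, the identity $\widetilde c=c$ at $x=0$ gives $\Theta_l^{-1}\widetilde O_{lj}\widetilde V_{lj}\Theta_l=O_{lj}V_{lj}$. Two factorizations of a rank-$b$ matrix through $\mathbb R^b$ differ by an element of $GL(b)$, which supplies $D_l'$. $\square$

### 8.2 Counting Neurons

**Lemma 8.2.** *Let $a_i,w_i\neq0$ for $1\le i\le m$, with $w_i\ne\pm w_j$ for $i\ne j$. Suppose that*
$$x+\sum_{i=1}^ma_i\sigma(w_i^\top x)=Tx+\sum_{\nu=1}^{m'}a_\nu'\sigma(v_\nu^\top x)+Rx\quad\text{for all }x,\qquad \operatorname{rank}R\le r.$$
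*Then there are $\mathcal I,\mathcal J\subset\{1,\dots,m\}$, vectors $c_i$ and an integer $s\ge0$ such that $m'\ge m+|\mathcal I|+2s$ and*
$$T=G_{\mathcal J}+\sum_{i\in\mathcal I}c_iw_i^\top+M,\qquad G_{\mathcal J}:=I_d+\sum_{i\in\mathcal J}a_iw_i^\top,\qquad \operatorname{rank}M\le s+r.$$
*If $m'=m$, the neurons on the right are $(a_i,\pm w_i)$, up to order.*

*Proof.* The functions $\eta(v^\top x)$, for distinct nonzero classes $\pm v$, are linearly independent. Indeed, restrict a relation to a line on which the slopes $\mu_i=|v_i^\top x_0|$ are positive and distinct. Then $\sum_i\lambda_i\mu_i^N=0$ for infinitely many $N$, and the largest $\mu_i$ with $\lambda_i\neq0$ would dominate.

Compare even parts. The vectors $a'_\nu$ sum to $a_i$ over the class $\pm w_i$, and to zero over every other nonzero class. By (1), the class $\pm w_i$ contributes $a_i\sigma(w_i^\top x)-c_iw_i^\top x$, where $c_i$ is the sum of the $a'_\nu$ with $v_\nu=-w_i$.

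Let $\mathcal I$ index those classes $\pm w_i$ with at least two neurons. In each remaining one, $c_i\in\{0,a_i\}$; let $\mathcal J$ index those with $c_i=a_i$. Let $s$ count the other nonzero classes containing some $a'_\nu\ne0$. Each has at least two neurons and contributes a linear map of rank at most one. Comparing the linear terms finishes the proof. $\square$

**Proof of Theorem 4.2.** *(Necessity.)* Generically, each baseline MLP satisfies the hypotheses of Lemma 8.2, and all its matrices $G_{\mathcal J}$ are invertible.

Consider an equivalent $S$-reduced model, for now allowing $r_l$ linear units in block $l$. By Theorem 4.1, the lemma applies to $g_l=\Theta_{l+1}^{-1}\circ\widetilde g_l\circ\Theta_l$ with $T_l=\Theta_{l+1}^{-1}\Theta_l$. It gives $\mathcal I_l$, $s_l$ and $G_l=G_{\mathcal J_l}$ with
$$e_l\ge|\mathcal I_l|+2s_l+r_l\ge\operatorname{rank}(T_l-G_l)\ge0. \tag{7}$$

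Let $p<q$ lie in $S$. By (3), allowing for the renumbering of heads, $\Theta_q^{-1}\Theta_p=Q_q^{-1}\Pi DQ_p$ for a block permutation $\Pi$ and some $D\in\mathcal D$. Put $G=G_{q-1}\cdots G_p$. Telescoping gives
$$\Pi DQ_p-Q_qG=Q_q\sum_{l=p}^{q-1}T_{q-1}\cdots T_{l+1}\,(T_l-G_l)\,G_{l-1}\cdots G_p. \tag{8}$$

Now let all $r_l=0$. Put $t=\sum|\mathcal I_l|$ and $s=\sum s_l$, summing over $p\le l<q$, and suppose that $t+2s<d-b$. Choose a $(d-t)$-dimensional subspace $\Lambda$ killed by all the forms $w_{li}^\top G_{l-1}\cdots G_p$ with $i\in\mathcal I_l$. On $\Lambda$, the map (8) has rank at most $s$.

The data $\Lambda,G,\Pi,s$ depend only on the baseline's MLP weights and on finitely many choices. Fix them and $Q_p$. Then $Q_qG|_\Lambda$ must lie in
$$\{\Pi DQ_p|_\Lambda+M:\ D\in\mathcal D,\ \operatorname{rank}M\le s\}.$$
This semialgebraic set has dimension at most $db+2sd<d(d-t)$, so it is null in $\mathrm{Hom}(\Lambda,\mathbb R^d)$. The linear map $Q_q\mapsto Q_qG|_\Lambda$ is onto, so $Q_q$ lies in a null set. By Fubini's theorem and (7), for almost every baseline $e$ covers the price $d-b$.

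*(Sufficiency.)* It is enough to construct $\Theta_p,\dots,\Theta_q$ for consecutive $p<q$ in $S$, with $\Theta_p=Q_p$ and $\Theta_q\in\mathcal DQ_q$. These pieces can be joined by left multiplication with elements of $\mathcal D$, which preserves the kernels of the differences $\Theta_{l+1}-\Theta_l$. Before the first and after the last layer of $S$, keep $\Theta_l$ constant.

Setting surplus neurons to zero, assume $e_p+\dots+e_{q-1}=d-b$. Let $W_l$ have rows $w_{l1}^\top,\dots,w_{le_l}^\top$. Generically these $d-b$ rows are independent. There is then a decomposition
$$\mathbb R^d=U\oplus X_p\oplus\dots\oplus X_{q-1},\qquad\dim U=b,$$
in which $\ker W_l$ is the sum of all summands except $X_l$.

Generically the blocks $Q_{pj}|_U\,(Q_{qj}|_U)^{-1}$ define a matrix $D\in\mathcal D$, and $DQ_q=Q_p$ on $U$. Let $\Theta_l$ equal $DQ_q$ on $X_p\oplus\dots\oplus X_{l-1}$ and $Q_p$ on the other summands. Then $\Theta_p=Q_p$ and $\Theta_q=DQ_q$. Each $\det\Theta_l$ is rational in $(Q_p,Q_q)$ and is nonzero at a generic point with $Q_p=Q_q$. Hence it is nonzero almost everywhere.

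The difference $\Theta_{l+1}-\Theta_l$ vanishes on $\ker W_l$. So for suitable $c_i$, the last term of (4) is
$$\sum_{i=1}^{e_l}c_iw_{li}^\top x=\sum_{i=1}^{e_l}c_i\,\sigma(w_{li}^\top x)-\sum_{i=1}^{e_l}c_i\,\sigma(-w_{li}^\top x).$$
The first sum on the right merges with existing neurons, and the second uses $e_l$ new ones. $\square$

### 8.3 Block-Diagonal Plus Low Rank over the Reals

For $A\in\mathrm{Mat}(d,d)$, let $\delta(A)=\min_{D\in\mathcal D}\operatorname{rank}(A-D)$.

**Theorem 8.3.**

1. *For almost every $A$, $\delta(A)\ge\rho$.*
2. *If $h\ge4$, then $\delta(A)\le\rho$ on a nonempty open set.*
3. *If $b$ is even, then $\delta(A)\le\rho^+$ for almost every $A$.*

*Proof.* A subscript $j$ on a matrix with $d$ rows denotes its $j$-th row block, and $P_j=(I_d)_j$.

**Step 1: The lower bound.** Matrices of corank $k$ form a manifold of dimension $d^2-k^2$. For generic $A$, the corank $k$ of $A-D$ therefore satisfies $k^2\le db$, that is, $k\le d/\sqrt h$. This proves (1) for $h\ge4$.

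The space $\ker(A-D)\cap\ker P_j$ has dimension at least $k-b$ and lies in $\Lambda_j=\ker A_j\cap\ker P_j$. For $h=2$, generically $\Lambda_j=0$, so $k\le d/2$. For $h=3$, the $\Lambda_j$ are generically independent and of dimension $b$, as the cyclic block shift shows. Thus $3(k-b)\le k$, and again $k\le d/2$.

**Step 2: The dimension count is attained.** Let $h\ge4$ and $b\le k\le b\sqrt h$. We claim that for generic complex $Y,Z\in\mathrm{Mat}(d,k)$,
$$Y_jXZ_j^\top=0\ \text{ for all }j\quad\Longrightarrow\quad X=0. \tag{9}$$

Fix $X$ of rank $r\ge1$. After changing bases, the $j$-th condition reads $Y'Z'^\top=0$ with $Y',Z'\in\mathrm{Mat}(b,r)$. The solutions with $\operatorname{rank}Y'=i$ have codimension
$$(b-i)(r-i)+bi=br-i(r-i).$$
Let $c(r)$ be the minimum over $0\le i\le\min(b,r)$. We check that $h\,c(r)\ge r(2k-r)$.

- If $r\ge2b$, then $h\,c(r)=hb^2\ge k^2\ge r(2k-r)$.
- If $r\le2b$, then $c(r)\ge r(b-r/4)$, so it suffices that $h(b-r/4)\ge2k-r$. This inequality is linear in $r$. It holds at $r=0$ because $h\ge2\sqrt h$, and at $r=2b$ because $h/2+2\ge2\sqrt h$.

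Rank-$r$ matrices $X$ form a variety of dimension $r(2k-r)$. So the triples $(X,Y,Z)$ violating (9) form a set of dimension at most $2dk$. Its nonempty fibres over $(Y,Z)$ have positive dimension, since $X$ can be scaled. This proves the claim, which then also holds for generic real $Y,Z$.

Let $M$ have corank $k$, with left and right kernels spanned by the columns of $Y$ and $Z$. Under the trace pairing, the annihilator of the tangent space to the corank-$k$ matrices at $M$ is $\{YXZ^\top\}$. By (9), no nonzero element of it annihilates all block-diagonal matrices.

Hence $(D,M)\mapsto D+M$ is a submersion at $(I_d,M)$. Over $\mathbb R$, taking $k=d-\rho$ proves (2). Over $\mathbb C$, the image is constructible and has interior points, so it is dense.

**Step 3: A compact formulation.** Let $n=k-b$. Over $\mathbb F=\mathbb R$ or $\mathbb C$, consider the compact manifold
$$\mathcal F_{\mathbb F}(b,k)=\{(U,N_1,\dots,N_h):\ N_j\subset U\subset\mathbb F^{hb},\ \dim U=k,\ \dim N_j=n\},$$
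with tautological bundles $\mathcal U$ and $\mathcal N_j$. A point *solves* a pair $(B,C)$ of square matrices if $B_j$ and $C_j$ vanish on $N_j$ for every $j$. The solutions are the zeros of the section that $(B,C)$ defines in
$$\mathcal E=\bigoplus_j\mathrm{Hom}(\mathcal N_j,\mathbb F^{2b}).$$
These sections span every fibre.

Take $h,k$ as in Step 2. If $B-DC$ vanishes on a $k$-dimensional space $U$, any $n$-dimensional spaces $N_j\subset U\cap\ker C_j$ give a solution. By Step 2, a dense set of complex pairs has solutions. By compactness, every complex pair does.

A generic section is transverse, so its zeros form a nonempty closed complex submanifold of a projective manifold. Such a submanifold has nonzero rational class. Thus the top Chern class of $\mathcal E$ is nonzero:
$$\prod_jc_n(\mathcal N_j)^{2b}\ne0\quad\text{in }H^*(\mathcal F_{\mathbb C}(b,k);\mathbb Q). \tag{10}$$

**Step 4: Every real pair has a solution.** Let $b$ be even and $k=d-\rho^+$. For $h=2$ we have $n=0$, and there is nothing to prove. For $h=3$ we have $n=b/2$ and $k=3n$. Choose $N_j\subset\ker B_j\cap\ker C_j$ and any $U$ containing all three.

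For $h\ge4$, the number $k=2\lfloor b\sqrt h/2\rfloor$ is even. We use the following classical fact ([Bor53]; see [FM20]). Sending the Chern classes $c_i$ of the tautological sub- and quotient bundles to their Pontryagin classes $p_i$ defines a ring isomorphism
$$H^*(\mathrm{Gr}(a,\mathbb C^{a'});\mathbb Q)\cong H^*(\mathrm{Gr}(2a,\mathbb R^{2a'});\mathbb Q).$$

The same rule gives an isomorphism
$$H^*(\mathcal F_{\mathbb C}(b/2,k/2);\mathbb Q)\cong H^*(\mathcal F_{\mathbb R}(b,k);\mathbb Q).$$
Indeed, the left ring is generated by the Chern classes of $\mathcal U$, its quotient bundle, $\mathcal N_j$ and $\mathcal U/\mathcal N_j$, subject only to the Whitney relations. Rational Pontryagin classes obey these relations, so the rule defines a homomorphism. Each space fibres over a Grassmannian with fibre a product of Grassmannians, and all the real bundles have even rank. The classical fact and the Leray–Hirsch theorem show that the homomorphism takes a basis to a basis.

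Applying (10) to $(b/2,k/2)$ now gives $\prod_jp_{n/2}(\mathcal N_j)^b\ne0$. The real bundle $\mathcal E$ underlies the complex bundle $\bigoplus_j(\mathcal N_j^*\otimes\mathbb C)^{\oplus b}$, so this product is its Euler class up to sign. Every section of $\mathcal E$ therefore has a zero.

**Step 5: Recovering an invertible $D$.** Take a real pair and a solution. Since $\dim U/N_j=b$, an arbitrarily small perturbation makes $B_j$ and $C_j$ induce isomorphisms $U/N_j\to\mathbb R^b$ while still vanishing on $N_j$. Then $B=DC$ on $U$ for some $D\in\mathcal D$.

So the pairs with $\min_D\operatorname{rank}(B-DC)\le\rho^+$ are dense. They form a semialgebraic set, so their complement is null. Putting $A=BC^{-1}$ proves (3). $\square$

**Proof of Theorem 4.3.** By (7) and (8),
$$\delta(\Pi^{-1}Q_qGQ_p^{-1})\le e_p+\dots+e_{q-1}.$$
There are finitely many possible $\Pi$ and $G$, none depending on $Q_q$. Theorem 8.3(1) gives the lower bound.

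For the upper bound, Theorem 8.3(3) applied to $Q_pQ_q^{-1}$ gives $D\in\mathcal D$ with $\operatorname{rank}(DQ_q-Q_p)\le\rho^+$. We pass from $\Theta=Q_p$ to $\Theta'=DQ_q$ by rank-one steps through invertible matrices, using Wedderburn's rank reduction. If $Z=\Theta'-\Theta\ne0$, put $Z_1=Zxy^\top Z/(y^\top Zx)$. Then $\operatorname{rank}(Z-Z_1)=\operatorname{rank}Z-1$, and
$$\det(\Theta+Z_1)=\det\Theta\cdot\frac{y^\top Z\Theta^{-1}\Theta'x}{y^\top Zx}\ne0$$
for generic $x,y$.

Repeat this step, assigning at most $e_l$ steps to layer $l$. Join the pieces as in Appendix 8.2 and apply Lemma 3.1. For the last assertion, choose the matrices $Q_pQ_q^{-1}$, for consecutive $p<q$ in $S$, in the open set of Theorem 8.3(2). $\square$

### 8.4 Finite Vocabularies and Unbounded Weights

**Proof of Theorem 4.5.** We compare the dimensions of the two families of outputs. Put $\gamma=d^2+2Ldb$.

**Step 1: Continuous inputs.** For a baseline $\theta$, let $\mathcal Z(\theta)$ be the space of weight directions along which every output on every sequence has zero derivative. We show that $\dim\mathcal Z(\theta)\le\gamma$ almost everywhere.

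Choose a finite set of sequences that maximizes the generic rank of the map from weights to outputs. Near a generic $\theta$, its level set is a connected manifold of dimension $\dim\mathcal Z(\theta)$. By maximality, all other outputs are constant on this manifold, so it consists of baselines equivalent to $\theta$.

By Theorem 4.1 and Lemma 8.2 with $m'=m$, such a baseline is determined by $\Theta_1$, the matrices $D_l,D_l'$, and finitely many signs and permutations. These are $\gamma$ continuous parameters, which proves the bound. The dimension of $\mathcal Z$ does not depend on the invertible matrix $E$, so we may take $E=I_d$.

**Step 2: Finitely many words suffice.** Fix such a $\theta$, and write $F(X)$ for its outputs at all positions. We may assume that the input Jacobian $\partial_XF$ is invertible at $X=0$ for every length. These are countably many generic conditions. For a weight direction $\dot\theta$ that fixes $E$, put
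$$\xi(X)=-(\partial_XF)^{-1}\,\partial_\theta F\cdot\dot\theta,$$
and let $\zeta$ be this vector field for sequences of length one.

Draw infinite tables $(t_v)$ and $(z_i)$ with independent Gaussian entries. Almost surely both are dense in $\mathbb R^d$, $\xi$ is defined at every word, and $\zeta$ is defined at every $t_v+z_i$. A direction $(\dot\theta,\dot t,\dot z)$ leaves the output on a word stationary exactly when
$$\xi_i(X)=\dot t_{v_i}+\dot z_i\quad\text{for all }i. \tag{11}$$
Imposed on all words, (11) determines $(\dot t,\dot z)$ from $\dot\theta$ once we normalize $\dot z_1=0$. As $N_{\rm voc}$ and $N_{\rm ctx}$ grow, the spaces of admissible $\dot\theta$ decrease, so they stabilize at a space $\mathcal K$.

Let $\dot\theta\in\mathcal K$. By (11) and density of the tokens, $\xi_i(X)$ depends only on $x_i$ near $X=0$. Every model acts on a constant sequence as it does on a single token, so $\xi_i(X)=\zeta(x_i)$ there. Clearing denominators and continuing analytically, this holds wherever both sides are defined.

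Thus $\zeta(t_v+z_i)=\dot t_v+\dot z_i$. By density of both tables,
$$\zeta(t+z)-\zeta(t+z')-\zeta(t'+z)+\zeta(t'+z')=0$$
for all small $t,t',z,z'$. Also $\zeta(0)=0$, because every model maps $0$ to $0$. Hence $\zeta(x)=\dot Ex$ for a matrix $\dot E$, and $(\dot\theta,\dot E)\in\mathcal Z(\theta)$. It follows that $\dim\mathcal K\le\gamma$.

Let $\Phi$ map the $P$ parameters of a baseline language model to its outputs on all words. For large $N_{\rm voc}$ and $N_{\rm ctx}$, we have found a point where its rank is at least $P-\gamma-d$. By analyticity, this holds almost everywhere.

**Step 3: The reduced family.** An $S$-reduced language model has $P-|S|d^2+2d\sum_le_l$ parameters. Its outputs and its reduced form are preserved by the following transformations:

- formulas (3), with all $\Theta_l$ equal to one matrix $D_0\in\mathcal D$ that also acts on the tables, and with $D_l=D_0$ for $l\in S$;
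- shifts $(t_v,z_i)\mapsto(t_v+c,\,z_i-c)$.

These form a group of dimension $(2L-|S|+1)db+d$. It acts freely on the dense set where the output and attention matrices are invertible. So the output map $\widetilde\Phi$ has rank everywhere at most
$$P-\gamma-d+\Big[2d\sum_le_l-(|S|-1)\,d\,(d-b)\Big]<P-\gamma-d.$$

**Step 4: Taking the closure.** The exponential and the Gaussian distribution function are definable in a common o-minimal structure [Wil99]. In such a structure, the image of a definable $C^1$ map has dimension at most its maximal rank, taking closures preserves dimension, and definable sets with empty interior are null [vdD98].

The closure $\mathcal C$ of the image of $\widetilde\Phi$ therefore has dimension below the generic rank of $\Phi$. So $\Phi^{-1}(\mathcal C)$ has empty interior and is null. Outside it, the baseline's outputs are at positive distance from $\mathcal C$. There are finitely many choices of $S$, $e$ and unit types, which gives a common $\varepsilon_0$. $\square$
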